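# Online F-Measure Optimization on Arbitrary Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Busa-Fekete, Szörényi, Dembczyński and Hüllermeier proved that the online F-score of their thresholding algorithm converges in probability to the optimum, provided that the data are i.i.d. and the posterior estimates converge to the true posterior at a polynomial rate. Later work added rates but kept independence and the reliance on accurate posteriors. We remove both assumptions. On every stream with infinitely many positive labels, even an adaptively chosen one, our algorithm almost surely does asymptotically as well as each predictor in a given countable family whose F-score has a limit. We prove a finite-time bound in terms of the number of positive labels, together with lower bounds showing that its main term is optimal. No algorithm can guarantee the same with "limit" replaced by "lower limit". As a consequence, biased scores on stationary ergodic data can be exploited as well as by their best fixed post-processing. The case of biased scores was left open in the original paper.

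## 1 Introduction

The F-measure is a standard way of scoring binary predictions when positive labels are rare. For labels $y_1,\dots,y_t$ and predictions $\hat y_1,\dots,\hat y_t$ in $\{0,1\}$, it equals

$$F_{(t)}=\frac{2a_t}{b_t},\qquad a_t=\sum_{s\le t}y_s\hat y_s,\qquad b_t=\sum_{s\le t}(y_s+\hat y_s),\tag{1}$$

with $0/0=1$. An online learner must commit to $\hat y_t$ before it sees $y_t$. This is difficult because the right trade-off between the two kinds of error depends on the score that will eventually be reached.

Busa-Fekete et al. [1] proposed the algorithm OFO, which compares an estimate of the posterior probability with the threshold $F_{(t-1)}/2$. Their main result (Theorems 3 and 5 there) is that $F_{(t)}$ converges in probability to the optimal score if the data are i.i.d. and the expected $L_1$ error of the estimates is $O(t^{-\lambda})$ for some $\lambda>0$. They asked what can be said when the estimates are biased.

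Zhang et al. [2] learned the optimal threshold at rate $\tilde O(t^{-1/2})$. The recent algorithm SOLO of Kotłowski, Wydmuch and Dembczyński [4] has regret $\tilde O(t^{-1/2}+\sqrt{\mathrm{Err}})$, where $\mathrm{Err}$ is the average $L_1$ error. These results need i.i.d. data, and none gives consistency under a persistent bias. For adversarial data, vanishing regret is known to be impossible in general, both for confusion-matrix metrics [3] and for ratio objectives [5].

We show that consistency nevertheless needs no model of the data. It is enough that the score of the competing predictor converges. Our contributions are the following.

1. We give an algorithm that, on every stream, asymptotically matches every expert whose F-score converges (Theorem 4). The positive labels may have density zero, and the other experts may behave arbitrarily.
2. We bound its loss at finite times (Theorem 5) and prove a lower bound for all algorithms (Theorem 6). If an expert's score converges to a positive limit at rate $n^{-\lambda}$ in the number $n$ of positives, with $\lambda<1/2$, the algorithm inherits this rate.
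3. In the stochastic setting we allow ergodic data and arbitrary bias, and obtain almost sure statements (Theorem 7). Under the exact hypotheses of [1], the error is almost surely $O(t^{-\rho})$ for every $\rho<\min(\lambda,1/2)$. For $\lambda<1$, the bound of [4] gives the exponent $\lambda/2$.

## 2 Formal Setting

We have finitely or countably many experts $i=0,1,\dots$, with weights $w_i>0$ and $\sum_i w_i\le1$. Expert $0$ always predicts $0$, and $w_0=1/2$. Put $L_i=\ln(4/w_i)$, so that $L_i\ge L_0=\ln 8$. Round $t$ has three steps:

1. The environment fixes the advice $f_{i,t}\in\{0,1\}$ and a label $y_t$, and shows the advice.
2. The learner draws $\hat y_t\in\{0,1\}$, using fresh randomness.
3. The label is shown.

The choices in step 1 may depend on everything that happened before round $t$. We write

$$n_t=\sum_{s\le t}y_s,\qquad k_t=n_t+1 .$$

For a sequence of predictions $f$, the quantities in (1) are denoted by $a_t^f$, $b_t^f$ and $F_t^f$. For expert $i$ we use the superscript $i$.

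In the *stochastic setting*, the labels come from a stationary process $(x_t,y_t)$ with $\pi_1=\mathbf P(y_1=1)>0$. An external learner supplies a score $\hat p_t\in[0,1]$, computed from $x_t$ and the earlier examples. A classifier $f$ has the population score

$$F(f)=\frac{2\,\mathbf E[y_1f(x_1)]}{\pi_1+\mathbf E f(x_1)} .$$

Let $\eta(x)=\mathbf P(y_1=1\mid x_1=x)$, and let $\tau^*\in(0,1/2]$ be the unique root of

$$h(\tau)=\mathbf E(\eta(x_1)-\tau)_+-\tau\pi_1 .$$

It is known that $\mathbf 1[\eta\ge\tau^*]$ maximizes $F(f)$, and that the maximum is $F^*=2\tau^*$ [6, 7].

## 3 The F-Measure on an Individual Sequence

Without a distribution, we need a substitute for the population score. Following Dinkelbach's linearization [8], define the *surplus* of $f$ at level $c\in[0,1/2]$ by

$$S_t^f(c)=a_t^f-c\,b_t^f=\sum_{s\le t}\big[f_s(y_s-c)-cy_s\big].$$

Thus $F_t^f-2c=2S_t^f(c)/b_t^f$ whenever $b_t^f>0$. The *drawdown* of $f$ is

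$$D_t^f(c)=\max_{0\le s\le t}\big(S_s^f(c)-S_t^f(c)\big).$$

Suppose that $n_t\to\infty$. We say that $f$ *sustains* the score $2c$ if $D_t^f(c)=o(n_t)$. The supremum of the sustained scores is denoted by $F^\circ(f)$. This notion is an analogue of Pólya's minimal density of a set of integers.

For a quantitative version, let $\omega:\{1,2,\dots\}\to[0,\infty)$ be nonincreasing. We say that $f$ sustains $2c$ *with modulus $\omega$ up to time $T$* if

$$D_t^f(c)\le k_t\,\omega(k_t)\quad\text{for all }t\le T .$$

We write $\bar\omega(n)=\frac1n\sum_{k=1}^n\omega(k)$.

**Proposition 1.** *Let $n_t\to\infty$. Then $F^\circ(f)\le\liminf_t F_t^f$, with equality if $F_t^f$ converges. If $|F_t^f-2c|=O(n_t^{-\lambda})$ with $c>0$ and $0<\lambda\le1$, then $f$ sustains $2c$ at all times with a modulus $O(k^{-\lambda})$.*

*Proof.* The inequality follows from $S_t^f\ge-D_t^f$ and $b_t^f\ge n_t$. The score $0$ is always sustained, so suppose that $F_t^f\to2c>0$. Eventually $b_t^f=2a_t^f/F_t^f\le2n_t/c$, and hence $|S_t^f(c)|\le n_t|F_t^f-2c|/c$. Both remaining claims follow from $D_t^f\le2\max_{s\le t}|S_s^f|$. ∎

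One might hope to compete with $\liminf_t F_t^f$ for every expert. This is impossible.

**Proposition 2.** *For every learner there is an environment with two experts $f,f'$ such that, almost surely, $n_t\to\infty$ and*

$$\liminf_t F_{(t)}\le\max\big(\liminf_t F_t^f,\ \liminf_t F_t^{f'}\big)-\tfrac1{200}.$$

The proof is in Appendix D.

## 4 Algorithmic Solution

Our algorithm predicts $1$ with probability $q_t$. It charges a price $\theta_{t-1}$ for a positive prediction and records the net gain

$$G_t=\sum_{s\le t}q_s(y_s-\theta_{s-1}).$$

Apart from a small floor, the price is the net gain per positive label, $\theta_t=G_t/k_t$. When the floor is inactive,

$$k_t(\theta_t-\theta_{t-1})=q_ty_t-\theta_{t-1}(y_t+q_t).$$

This is the OFO recursion with the step $1/b_t$ replaced by $1/k_t$. A step of this size is mentioned in [1, Remark 4], where the resulting online score is described as hard to analyze. We analyze it through an exact identity. With $A_t=\sum_{s\le t}q_sy_s$ and $B_t=n_t+\sum_{s\le t}q_s$, the definition of $G_T$ gives, for every $c$,

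$$cB_T-A_T=(c\,n_T-G_T)+\sum_{t\le T}q_t(c-\theta_{t-1}).\tag{2}$$

So a good score follows if the price is never much too low. A price that is too high adds nothing to the sum in (2).

The probabilities $q_t$ come from a weighted vote of the experts. The vote is designed to have small regret for the gains $q_t(y_t-\theta_{t-1})$ on every time interval. We call the method Hedged OFO (HOFO). Round $t$ belongs to *epoch* $m=2^{\lfloor\log_2k_{t-1}\rfloor}$, so epoch $m$ contains at most $m$ positive labels.

---
**Algorithm 1** HOFO, with floor $\gamma\in[0,1/2]$ (by default $\gamma=0$)

Set $G_0=0$ and $\theta_0=1$. For $t=1,2,\dots$:

1. If round $t$ opens epoch $m$, set $\Lambda=0$, $Q_i=0$ and $\alpha_i=\frac1{40}\min(1,\sqrt{L_i/m})$ for all $i$.
2. Set $v_i=w_i\alpha_ie^{-20\alpha_i^2\Lambda}(e^{\alpha_iQ_i}-1)$ and $q_t=\sum_iv_if_{i,t}/\sum_iv_i$. If all $v_i$ vanish, set $q_t=0$.
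3. Predict $\hat y_t\sim\mathrm{Bernoulli}(q_t)$ and observe $y_t$.
4. Set $Q_i\leftarrow(Q_i+r_{i,t})_+$, where $r_{i,t}=(f_{i,t}-q_t)(y_t-\theta_{t-1})$.
5. Set $\Lambda\leftarrow\Lambda+\ell_t$, where $\ell_t=y_t+(1-y_t)q_t\theta_{t-1}$.
6. Set $G_t=G_{t-1}+q_t(y_t-\theta_{t-1})$ and $\theta_t=\max(G_t/k_t,\ k_t^{-1/2},\ \gamma)$.
---

Since $G_t\le n_t$, we always have $\theta_t\in(0,1]$. With $N$ experts, a round takes $O(N)$ time and memory. No examples are stored or held out. The key property of the algorithm is deterministic.

**Proposition 3.** *For every expert $i$, every $c\in[\gamma,1/2]$ and every $t\ge0$,*

$$k_t(c-\theta_t)\le c\,k_t-G_t\le D_t^i(c)+1202\sqrt{L_ik_t}.$$

The proof is in Appendix A.

## 5 Consistency

We first treat arbitrary streams and then return to the stochastic setting.

**Theorem 4.** *Run HOFO with $\gamma=0$ in any environment. Almost surely on the event $\{n_t\to\infty\}$,*

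$$\liminf_{t\to\infty}F_{(t)}\ \ge\ \sup_iF^\circ(f_i).$$

*In particular, $\liminf_tF_{(t)}\ge\lim_tF_t^i$ for every expert $i$ for which the limit exists.*

This follows from a finite-time bound.

**Theorem 5.** *There is a universal constant $C$ with the following property. Run HOFO in any environment, and fix $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$F_{(T)}\ \ge\ 2c-\frac Cc\left(\bar\omega(n)+\sqrt{\frac{L_i}n}\right)-C\sqrt{\frac{\ln(2/\delta)}n}-\frac{C\,k_*^{3/2}}n\tag{3}$$

*holds simultaneously for all $T$ with $n_T=n$, all positive $c\in[\gamma,1/2]$, and all $i,\omega$ such that expert $i$ sustains $2c$ with modulus $\omega$ up to time $T$. Here*

$$k_*=\inf\{k\ge1:\ \omega(k)+\sqrt{L_i/k}\le c/C\}.$$

*If $\gamma>0$, then (3) also holds without its last term and with $C/\gamma$ in place of $C/c$.*

The algorithm does not know $i$, $c$, $\omega$ or $n$. The number of negative examples does not enter the bound. The proofs are in Appendix B and have the following steps.

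- Comparison with expert $0$ shows that the total price paid is $O(n_t)$. The regret of the vote on any interval is therefore $O(\sqrt{L_in_t})$, however long the interval is.
- While the price is below $c$, expert $i$ earns at least $c$ per positive label, up to its drawdown. Applying the regret bound to the current excursion of the price below $c$ gives Proposition 3.
- Identity (2) turns this into a bound on $2A_T/B_T$, and a martingale argument passes to $F_{(T)}$.

The term $\bar\omega(n)$ is unavoidable.

**Theorem 6.** *Let $\omega$ be nonincreasing, with $\omega(1)=1$ and $k\omega(k)$ nondecreasing. Let $N\ge2$, and suppose that*

$$\Omega:=\frac1n\sum_{n/N<k\le n}\omega(k)\ \ge\ \frac{10^6}{\sqrt n}.$$

*For every randomized learner, even one that knows $n$, $N$ and $\omega$, there are a level $c\in[0.24,0.26]$ and a fixed stream of $T$ rounds, with $N$ experts and $n_T=n$, with the following properties. Some expert sustains $2c$ with modulus $6\omega$ up to time $T$, and*

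$$\mathbf P\big(F_{(T)}\le2c-10^{-5}\,\Omega\big)\ge1/10 .$$

The proof is in Appendix D. With $w_i=1/(2N)$ for these $N$ experts and $\gamma=0.24$, Theorem 5 bounds the loss by $O(\bar\omega(n)+\sqrt{(\ln N)/n})$. Hence the smallest loss that can be guaranteed with probability $0.95$, over levels $c\ge0.24$, is

- $\Theta(n^{-\lambda})$ for $\omega(k)=k^{-\lambda}$, $0<\lambda<1/2$, and any fixed $N\ge2$;
- $\Theta(\bar\omega(n))$ for every $\omega$ as in Theorem 6, if $N>n$ and $\bar\omega(n)$ exceeds a constant multiple of $\sqrt{(\ln N)/n}$.

We now turn to the stochastic setting. We use the experts $\mathbf 1[\hat p_t\in I]$, where $I$ ranges over finite unions of open intervals with rational or infinite endpoints. We choose the weights so that $L_i=O(j)$ whenever $I=(r,\infty)$ and $r\in[0,1]$ is a multiple of $2^{-j}$, $j\ge1$. For a measurable $g$ with values in $[0,1]$, let

$$F_g^*=\sup_{E\text{ Borel}}F(\mathbf 1[g\in E])$$

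be the score of the best post-processing of $g$.

**Theorem 7.** *Run HOFO with these experts and $\gamma=0$. Let $(x_t,y_t)$ be stationary and ergodic, and consider the condition*

$$\frac1t\sum_{s\le t}|\hat p_s-g(x_s)|\to0\quad\text{almost surely}.\tag{4}$$

*(a) If (4) holds for a measurable $g$, then $\liminf_tF_{(t)}\ge F_g^*$ almost surely.*

*(b) If, in addition, the data are i.i.d. and $\eta=\psi\circ g$ for some Borel function $\psi$, then $F_{(t)}\to F^*$ and $\theta_t\to\tau^*$ almost surely.*

*(c) If the data are i.i.d. and $\mathbf E|\hat p_t-\eta(x_t)|=O(t^{-\lambda})$ with $\lambda>0$, then (4) holds with $g=\eta$. Moreover, $|F_{(t)}-F^*|=O(t^{-\rho})$ almost surely for every $\rho<\min(\lambda,1/2)$.*

*If (4) holds only in probability, then $(F_g^*-F_{(t)})_+\to0$ in probability, and the limits in (b) hold in probability.*

The proof is in Appendix C. The hypothesis of (c) is that of [1, Theorem 5]. Part (b) needs no rate, and the learner may converge to any injective Borel distortion of the posterior.

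**Remark 8.** Parts (a) and (b) are false for OFO, so the change of algorithm is needed. Let $y_t=x_t\in\{0,1\}$ be i.i.d., and let $\hat p_t=g(x_t)$ with $g(0)=0.6$ and $g(1)=0.7$. The threshold of OFO never exceeds $1/2$, so it always predicts $1$. Its score tends to $2\pi_1/(1+\pi_1)$, which can be arbitrarily small, while the score of HOFO tends to $1$. The same failure occurs for SOLO, whose threshold for the F-measure is also at most $1/2$.

**Remark 9.** An infinite family can be run with finite work per round. In each epoch, use a finite subfamily that contains expert $0$, and let these subfamilies increase to the whole family, as slowly as desired. The regret to an unused expert in epoch $m$ is at most $\Lambda\le172m$ (Appendix A). The regret to expert $i$ therefore grows only by a constant depending on $i$, and Theorems 4, 7(a) and 7(b) remain true.

## 6 Discussion

*Threshold tracking and stochastic approximation:* The methods of [1, 2, 4] track the root of $h$, or of its linear-fractional analogue, and compare it with estimated posteriors. Our price update is a Robbins–Monro step of the same family. It is analyzed here along each sample path, where there is no mean function whose root could be tracked. The algorithm of [3] has regret $O(\ln t/t)$, up to estimation error, for smooth concave metrics on i.i.d. data. The F-measure is not concave. The results of [3, 4] cover many metrics that we do not treat.

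*Surrogates and multiple costs:* Kar et al. [9] treat non-decomposable losses against an adversary, and Narasimhan et al. [10] treat the F-measure on i.i.d. data. Their guarantees concern surrogates over a parametric class. Yan et al. [11] run several cost-sensitive learners and choose among them online.

*Ratio objectives against an adversary:* The closest work on arbitrary sequences is that of Mannor and Shimkin [5] on matrix games with variable stage duration. They show that no-regret strategies need not exist, and they attain relaxed targets that are functions of the opponent's empirical distribution. Proposition 2 is in the spirit of their impossibility result. Our benchmark depends instead on the path of a single competitor. Also, a true negative adds nothing to $b_t$, so it is a stage of zero duration. This is why we need regret bounds in terms of $n_t$.

*Interval regret:* Our vote combines known devices. These are truncated regrets, as in regret matching$^+$ [12], and one learning rate per expert [13, 14]. Small-loss bounds on intervals appear in [15]. Interval regret is used to control a dual variable in constrained bandits in [16]. We prove the variant that we need in full.

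## 7 Conclusion and Future Work

Online F-measure optimization is consistent against every predictor whose score converges, with no assumption on how the data or the scores arise. The optimal loss is governed by the average of the competitor's modulus. Compared with OFO, the cost is randomization and a constant amount of state per expert.

We have not optimized the constants or the dependence on $c$, and we have not tested the method experimentally. For few experts and moduli such as $\min(1,\Delta/k)$, our upper and lower bounds can differ by a logarithmic factor. Closing this gap and treating other linear-fractional metrics are natural next steps.

## References

[1] R. Busa-Fekete, B. Szörényi, K. Dembczyński, E. Hüllermeier. Online F-measure optimization. NIPS, 2015.

[2] X. Zhang, M. Liu, X. Zhou, T. Yang. Faster online learning of optimal threshold for consistent F-measure optimization. NeurIPS, 2018.

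[3] W. Kotłowski, M. Wydmuch, E. Schultheis, R. Babbar, K. Dembczyński. A general online algorithm for optimizing complex performance metrics. ICML, 2024.

[4] W. Kotłowski, M. Wydmuch, K. Dembczyński. Online maximization of non-decomposable test and population utilities. arXiv:2612.26310, 2026.

[5] S. Mannor, N. Shimkin. Regret minimization in repeated matrix games with variable stage duration. Games and Economic Behavior, 2008.

[6] N. Ye, K. M. A. Chai, W. S. Lee, H. L. Chieu. Optimizing F-measure: a tale of two approaches. ICML, 2012.

[7] M.-J. Zhao, N. Edakunni, A. Pocock, G. Brown. Beyond Fano's inequality: bounds on the optimal F-score, BER, and cost-sensitive risk and their implications. JMLR, 2013.

[8] W. Dinkelbach. On nonlinear fractional programming. Management Science, 1967.

[9] P. Kar, H. Narasimhan, P. Jain. Online and stochastic gradient methods for non-decomposable loss functions. NIPS, 2014.

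[10] H. Narasimhan, P. Kar, P. Jain. Optimizing non-decomposable performance measures: a tale of two classes. ICML, 2015.

[11] Y. Yan, T. Yang, Y. Yang, J. Chen. A framework of online learning with imbalanced streaming data. AAAI, 2017.

[12] O. Tammelin, N. Burch, M. Johanson, M. Bowling. Solving heads-up limit Texas hold'em. IJCAI, 2015.

[13] A. Blum, Y. Mansour. From external to internal regret. JMLR, 2007.

[14] P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.

[15] H. Luo, R. Schapire. Achieving all with no parameters: AdaNormalHedge. COLT, 2015.

[16] M. Bernasconi, M. Castiglioni, A. Celli. No-regret is not enough! Bandits with general constraints through adaptive regret minimization. arXiv:2405.06575, 2024.

# Supplementary Material

## A Proposition 3

**Lemma 10.** *For all experts $i$, all $0\le s\le t$ and all $k\ge1$,*

$$\sum_{s<j\le t}r_{i,j}\le600\sqrt{L_ik_t}\qquad\text{and}\qquad\sum_{j:\,k_{j-1}\le k}q_j\theta_{j-1}\le344\,k .$$

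*Proof.* Fix an epoch $m$, an expert and a round, and drop the indices. A prime marks a value after the update. We have $|r|\le1$, $r\le\ell$ and $0\le\ell\le1$.

Let $\phi(x)=e^{\alpha x_+}-\alpha x_+$. This function is convex, with derivative $\alpha(e^{\alpha x_+}-1)$. Put

$$u=e^{\alpha Q},\qquad V=\phi(Q)+\alpha u,\qquad z=e^{-20\alpha^2\Lambda}.$$

Since $e^x\ge2x$, we have $V\ge u/2$. By convexity,

$$\phi(Q')=\phi(Q+r)\le\phi(Q)+r\alpha(u'-1)\le\phi(Q)+r\alpha(u-1)+\alpha|u'-u| .$$

Now $|u'-u|=2(u'-u)_+-(u'-u)$, and $(u'-u)_+\le u(e^{\alpha\ell}-1)\le2\alpha\ell u$. Hence

$$V'\le V+r\alpha(u-1)+4\alpha^2\ell u .$$

Moreover, $z'\le z(1-10\alpha^2\ell)$, because $e^{-x}\le1-x/2$ on $[0,1]$. Also $V'\ge u'/2\ge e^{-\alpha}u/2\ge2u/5$. Therefore

$$z'V'\le zV'-4\alpha^2\ell zu\le zV+z\alpha(u-1)r .$$

Multiply by $w_i$ and sum over the experts. The last terms sum to $\sum_iv_ir_{i,t}$, which is zero by the choice of $q_t$. So $\sum_iw_iz_iV_i$ does not increase during the epoch. Its initial value is at most $2$. Thus $w_iz_iu_i\le4$, that is,

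$$Q_i\le L_i/\alpha_i+20\alpha_i\Lambda.\tag{5}$$

For expert $0$ we have $r_{0,t}=q_t(\theta_{t-1}-y_t)\ge\ell_t-2y_t$, so $Q_0\ge\Lambda-2m$. By (5), $Q_0\le84m+\Lambda/2$. It follows that $\Lambda\le172m$ throughout the epoch.

If $L_i\le m$, then (5) gives $Q_i\le126\sqrt{L_im}$. Otherwise $Q_i\le\Lambda\le172\sqrt{L_im}$. The sum of $r_{i,j}$ over an interval inside an epoch is at most the value of $Q_i$ at the end of that interval. Summing $172\sqrt{L_im}$ over the powers of two $m\le k_t$ proves the first claim. The second follows from $q_j\theta_{j-1}\le\ell_j$ and $\Lambda\le172m$. ∎

*Proof of Proposition 3.* The first inequality holds because $\theta_t\ge G_t/k_t$. Put $H_t=ck_t-G_t$. Then $H_0=c$, and

$$H_j-H_{j-1}=cy_j-q_j(y_j-\theta_{j-1})\le1 .$$

Let $t\ge1$, and let $s$ be the last index in $\{0,\dots,t-1\}$ with $\theta_s>c$. It exists because $\theta_0=1$.

Since $c\ge\gamma$, either $G_s>ck_s$ or $ck_s<\sqrt{k_s}$. Lemma 10 for expert $0$ gives $-G_s\le600\sqrt{L_0k_s}$. So in both cases $H_s\le601\sqrt{L_ik_t}$, and therefore $H_{s+1}\le602\sqrt{L_ik_t}$.

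For $s+1<j\le t$ we have $\theta_{j-1}\le c$, so

$$H_j-H_{j-1}=cy_j-f_{i,j}(y_j-\theta_{j-1})+r_{i,j}\le S_{j-1}^i(c)-S_j^i(c)+r_{i,j}.$$

Summing and using Lemma 10 gives $H_t-H_{s+1}\le D_t^i(c)+600\sqrt{L_ik_t}$. ∎

## B Consistency on arbitrary streams

**Lemma 11.** *Fix $n\ge1$ and $\delta\in(0,1)$, and put $\beta=\sqrt{\ln(2/\delta)/n}$. With probability at least $1-\delta$, we have $F_{(t)}\ge2A_t/B_t-5\beta$ for all $t$ with $n_t=n$.*

*Proof.* We may assume that $\beta\le1$. If $\hat y\sim\mathrm{Bernoulli}(q)$, then $\mathbf Ee^{\pm\beta(\hat y-q)}\le e^{\beta^2q}$. The label $y_t$ is fixed before $\hat y_t$ is drawn. Hence

$$\exp\big(\beta(A_t-a_t)-\beta^2A_t\big)\quad\text{and}\quad\exp\big(\beta(b_t-B_t)-\beta^2(B_t-n_t)\big)$$

are supermartingales that start at $1$. By Ville's inequality, with probability at least $1-\delta$ both stay below $2/\delta=e^{\beta^2n}$ forever.

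When $n_t=n$, this gives $a_t\ge A_t-2\beta B_t$ and $b_t\le(1+\beta)B_t$. The claim follows because $2A_t/B_t\le1$. ∎

*Proof of Theorem 5.* We work on the event of Lemma 11, which does not depend on $i$, $c$ or $\omega$. Put $\varepsilon(k)=\omega(k)+1202\sqrt{L_i/k}$, and

$$R=\sum_{k\le n+1}\varepsilon(k)\le2n\bar\omega(n)+4808\sqrt{L_in}.$$

Proposition 3 gives $c-\theta_t\le\varepsilon(k_t)$ for $t\le T$. It also gives $cn_T-G_T\le k_T\varepsilon(k_T)\le R$.

Since $\varepsilon$ is nonincreasing, summation by parts and the second claim of Lemma 10 yield

$$\sum_{t\le T}q_t\theta_{t-1}\,\varepsilon(k_{t-1})\le344R.\tag{6}$$

Take $C\ge2404$, and split the rounds into two groups.

- If $k_{t-1}\ge k_*$, then $\varepsilon(k_{t-1})\le c/2$, so $\theta_{t-1}\ge c/2$. Hence $q_t(c-\theta_{t-1})\le(2/c)\,q_t\theta_{t-1}\varepsilon(k_{t-1})$.
- If $k_{t-1}<k_*$, the floor gives $\theta_{t-1}\ge k_*^{-1/2}$. Hence $q_t(c-\theta_{t-1})\le\sqrt{k_*}\,q_t\theta_{t-1}$.

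By (2), (6) and Lemma 10,

$$cB_T-A_T\le R+688R/c+344k_*^{3/2}.$$

If $\gamma>0$, we can instead use $\theta_{t-1}\ge\gamma$ in every round, which gives $cB_T-A_T\le R+344R/\gamma$.

Finally, $2c-2A_T/B_T=2(cB_T-A_T)/B_T$ and $B_T\ge n$. Lemma 11 completes the proof, for $C$ large enough. ∎

*Proof of Theorem 4.* Apply Theorem 5 with $\delta=n^{-2}$ for $n\ge2$. By the Borel–Cantelli lemma, almost surely its conclusion holds for all large $n$.

Suppose that $n_t\to\infty$ and that expert $i$ sustains $2c>0$. Then $\omega(k)=\sup\{D_t^i(c)/k_t:k_t\ge k\}$ is a finite modulus that is valid at all times and tends to $0$. Hence $k_*<\infty$ and $\bar\omega(n)\to0$, and (3) gives $\liminf_tF_{(t)}\ge2c$. The last sentence of the theorem follows from Proposition 1. ∎

## C Consistency with estimated and biased scores

*Proof of Theorem 7.* By the ergodic theorem, $n_t/t\to\pi_1$ almost surely.

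**(a)** Take a Borel set $E$ and a level $c$ with $0<2c<F(\mathbf 1[g\in E])$. The variable

$$\zeta_t=\mathbf 1[g(x_t)\in E](y_t-c)-cy_t$$

has positive mean. By regularity of Borel measures, there are a compact set $K$ and an open set $U\subset\mathbb R$ with $K\subset E\subset U$ and $\mathbf P(g(x_1)\in U\setminus K)<\mathbf E\zeta_1$.

Cover $K$ by a finite union $I$ of bounded rational open intervals whose closure lies in $U$. Choose $r>0$ so that the $r$-neighbourhood of $K$ lies in $I$, and that of $I$ lies in $U$.

The expert $f_t=\mathbf 1[\hat p_t\in I]$ agrees with $\mathbf 1[g(x_t)\in E]$ unless $g(x_t)\in U\setminus K$ or $|\hat p_t-g(x_t)|\ge r$. Therefore

$$S_t^f(c)-S_{t-1}^f(c)\ge\big(\zeta_t-\mathbf 1[g(x_t)\in U\setminus K]\big)-|\hat p_t-g(x_t)|/r .$$

By the ergodic theorem, the partial sums of the bracketed term are $\kappa t+o(t)$ for some $\kappa>0$. So almost surely

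$$D_t^f(c)\le o(t)+\frac1r\sum_{s\le t}|\hat p_s-g(x_s)|.\tag{7}$$

Under (4), this expert sustains $2c$, and Theorem 4 proves (a). Proposition 3 also gives $\liminf_t\theta_t\ge F_g^*/2$.

Suppose that (4) holds only in probability. By (7) and Proposition 3, both $(cn_t-G_t)_+/t$ and $(c-\theta_t)_+$ tend to $0$ in probability. The latter is bounded, so its Cesàro means tend to $0$ in $L_1$. Then (2) gives $(cB_t-A_t)_+/t\to0$ in probability. Lemma 11, with $\delta=n^{-2}$ and the Borel–Cantelli lemma, transfers this to $F_{(t)}$.

**(b)** Here $F_g^*=F^*$, so only the upper bounds remain. Write $p_t=\eta(x_t)$. For any $[0,1]$-valued sequence $e_t$ chosen before $y_t$ is revealed, put

$$\xi_t(e)=(p_t-\tau^*)_+-\tau^*p_t+(e_t-\tau^*)(y_t-p_t).$$

Since $h(\tau^*)=0$, these are bounded martingale differences. By Azuma's inequality and the Borel–Cantelli lemma, their partial sums are $O(\sqrt{t\ln t})$ almost surely. Moreover,

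$$e_t(y_t-\tau^*)-\tau^*y_t\le\xi_t(e).\tag{8}$$

Taking $e=\hat y$ gives

$$F_{(t)}\le F^*+O\big(\sqrt{(\ln t)/t}\big)\quad\text{almost surely}.\tag{9}$$

For the price, let $s\le t$ be the last time with $\theta_s\le\tau^*$, or $s=0$ if there is none. Then $G_s-\tau^*k_s\le0$. Round $s+1$ increases this quantity by at most $1$. By (8), each later round $j\le t$ increases it by at most $\xi_j(q)$. Hence $G_t\le\tau^*k_t+o(t)$, and $\limsup_t\theta_t\le\tau^*$ almost surely. Neither upper bound uses (4).

**(c)** Fix $0<\rho<\min(\lambda,1/2)$. The series $\sum_tt^{\rho-1}|\hat p_t-p_t|$ has finite mean. By Kronecker's lemma, $\sum_{s\le t}|\hat p_s-p_s|=o(t^{1-\rho})$ almost surely. In particular, (4) holds.

For $j\ge1$, choose a multiple $r_j\in[0,1]$ of $2^{-j}$ within $2^{-j}$ of $\tau^*$, and let $f_t^{(j)}=\mathbf 1[\hat p_t>r_j]$. If this prediction differs from $\mathbf 1[p_t\ge\tau^*]$, then $|p_t-\tau^*|\le|\hat p_t-p_t|+2^{-j}$. So the surplus of this expert at level $\tau^*$ has increments at least

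$$\xi_t(f^{(j)})-|\hat p_t-p_t|-2^{-j}.$$

Azuma's inequality and the Borel–Cantelli lemma, applied over all pairs $(j,t)$, give $|\sum_{s\le t}\xi_s(f^{(j)})|=O(\sqrt{t\ln(2jt)})$ almost surely, uniformly in $j$ and $t$.

Given $T\ge2$, take $j=\lceil\log_2T\rceil$. Then $f^{(j)}$ sustains $2\tau^*$ up to time $T$ with a modulus $O(k^{-\rho}\sqrt{\ln(2j)})$, where the random constant does not depend on $T$. For this expert $L_i=O(j)$, and $k_*$ is at most polynomial in $j$.

Theorem 5 with $\delta=n^{-2}$ now gives $F_{(T)}\ge F^*-O(T^{-\rho}\sqrt{\ln T})$ almost surely. Since $\rho$ was arbitrary, this and (9) prove (c). ∎

## D Lower bounds

Both constructions use three kinds of pieces.

- A *hit* is one round with label $1$, in which all experts predict $1$.
- A *miss* is a run of rounds with independent Bernoulli$(1/10)$ labels, ending at the first positive label. All experts predict $0$.
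- A *test* is one round with a fresh Bernoulli label, in which the experts may disagree.

At level $u$, a hit adds $1-2u$ to the surplus of every expert, and a miss adds $-u$. We write $p_t$ for the conditional probability of $y_t=1$, and $S_t$ for the surplus of the learner.

*Proof of Proposition 2.* A *block* is a hit followed by a test with $p_t=1/4$. On tests, $f$ predicts $0$ and $f'$ predicts $1$.

The environment plays cycles $l=1,2,\dots$. Cycle $l$ starts after time $t_l$. It plays blocks until their number $m$ in this cycle is at least $l(t_l+1)$ and $F_{(t)}\ge0.88$. It then plays $3m$ misses.

By the strong law for martingales, replacing $y_s$ by $p_s$ changes each sum below by $o(t)$ almost surely. Since $p_s\ge1/10$, we also have $t=O(n_t)$.

If some cycle never ends, then $F_{(t)}<0.88$ at the end of all late blocks, while $F_t^f\to8/9>0.88+1/200$.

Suppose instead that every cycle ends. At level $1/5$, a block adds $3/5$ in expectation to the surplus of $f'$, and a miss subtracts $1/5$. So $S_t^{f'}(1/5)\ge-o(t)$, and $\liminf_tF_t^{f'}\ge0.4$.

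In cycle $l$, let the learner predict $1$ on $um$ hits and on $vm$ tests. After the blocks, as $l\to\infty$,

$$a_t=(u+v/4+o(1))m,\qquad b_t=(5/4+u+v+o(1))m .$$

Thus $F_{(t)}\ge0.88$ and $u\le1$ force $v\le1/19+o(1)$. After the misses, $n_t=(17/4+o(1))m$. Positive predictions during misses have negative mean gain at level $0.195$. Hence

$$S_t(0.195)\le\big(0.805u+0.055v-0.195\cdot\tfrac{17}4+o(1)\big)m<0$$

for large $l$. So $\liminf_tF_{(t)}\le0.39$. ∎

*Proof of Theorem 6.* We build a random stream in which the level $c$ is revealed one bit at a time. Each bit is revealed only after the learner has needed it.

**Scales.** The hypothesis forces $n\ge8$. Let $2^J\le n<2^{J+1}$ and $K=\min(\lfloor\log_2N\rfloor,J-2)$. For $j=1,\dots,K$, put

$$m_j=2^{J-K+j-3},\qquad\omega_j=\omega(4m_j),\qquad d_j=m_j\omega_j .$$

Let $\omega_{K+1}=0$ and $X=\sum_jd_j$. We claim that

$$n\Omega\le20X.\tag{10}$$

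The terms of $n\Omega$ with $4m_1\le k<8m_K=2^J$ contribute at most $4X$. Those with $k\ge2^J$ contribute at most $8d_K$. For $k<4m_1$ we have $\omega(k)\le4d_1/k$, and either $m_1=1$ or $k>n/N>2m_1$. So these terms contribute at most $8d_1$. This proves (10). In particular, $X\ge22000\sqrt n$.

**Levels and experts.** Draw $\sigma\in\{\pm1\}^K$ uniformly. Put

$$c_0=\tfrac14,\qquad c_j=c_{j-1}+\sigma_j(\omega_j-\omega_{j+1})/100,\qquad c=c_K .$$

All levels lie in $[0.24,0.26]$. Any two of $c_{j-1}$, $c_j$ and $c$ differ by at most $\omega_j/100$.

There is one expert for each $\sigma'\in\{\pm1\}^K$, with duplicates to reach $N$. On the tests of stage $j$, it predicts $1$ exactly when $\sigma_j'=-1$. Let $f$ be the expert with $\sigma'=\sigma$.

**The stream.** To *correct* a surplus $S$ means to append a hit if $S\le0$, and a miss otherwise. At our levels, a correction adds one positive label and leaves a surplus of absolute value at most $\max(1,|S|-0.24)$. It also maps $[-1.26,1]$ into $[-1,1]$.

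First correct $S^f(c_0)$ repeatedly until $n_t=4m_1$. Stage $j=1,\dots,K$ then has two parts.

1. Let $f^-$ agree with $f$, except that it predicts $0$ on the tests of stage $j$. Let $W$ be the running sum of $y_t-c_{j-1}$ over these tests. While $|W|+1\le d_j/4$, and at most $m_j$ times, append a test with $p_t=c_{j-1}$ and then correct $S^{f^-}(c_{j-1})$. Let $M_j$ be the number of tests made.
2. Correct $S^f(c_j)$ repeatedly until $n_t=8m_j$. This takes at least $2m_j$ corrections.

After stage $K$, keep correcting $S^f(c)$ until $n_t=n$, and call this time $T$.

The stream does not depend on the learner. Up to the end of part 1 of stage $j$, the labels and the advice are independent of $(\sigma_j,\dots,\sigma_K)$.

**The expert $f$ sustains $2c$.** In stage $j$ we have $b_t^f\le2n_t+\sum_{l\le j}m_l\le18m_j$. So changing the level among $c_{j-1}$, $c_j$ and $c$ changes $S^f$ by at most $0.18d_j$.

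Suppose that $|S^f(c_{j-1})|\le1$ when stage $j$ starts. This is true for $j=1$. During part 1 we have $|W|\le d_j/4$ and $|S^{f^-}(c_{j-1})|\le1.26$, and the latter is at most $1$ at the end. The difference $S^f(c_{j-1})-S^{f^-}(c_{j-1})$ is $0$ or $W$.

Part 2 therefore starts with $|S^f(c_j)|\le1+0.43d_j$, and this bound persists. Since $0.43d_j\le0.24\cdot2m_j$, part 2 ends with $|S^f(c_j)|\le1$. This completes the induction.

It follows that $|S_t^f(c)|\le2+d_j$ throughout stage $j$, where $k_t>4m_j$. Before stage 1 we have $|S_t^f(c)|\le1+n_t\omega_1$. From the end of stage $K$ on we have $|S_t^f(c)|\le1$.

By the assumptions on $\omega$, each of these bounds is at most $3k_t\omega(k_t)$. As $k\omega(k)$ is nondecreasing, $D_t^f(c)\le6k_t\omega(k_t)$ for all $t\le T$.

**The learner falls short.** We have $S_T(c)=S_T^f(c)+\sum_{t\le T}(\hat y_t-f_t)(y_t-c)$. On hits and misses, $(\hat y_t-f_t)(p_t-c)\le0$. Hence $S_T(c)\le1+U-Z$, where

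$$U=\sum_{t\le T}(\hat y_t-f_t)(y_t-p_t),\qquad Z=\sum_{j=1}^K(c_{j-1}-c)\sum_{\text{tests of stage }j}(f_t-\hat y_t).$$

The sum $U$ is a stopped martingale with $\mathbf EU^2\le\mathbf E\sum_{t\le T}p_t=n$. Thus $\mathbf P(U>10\sqrt n)\le1/100$.

Always $|Z|\le X/100$. By the independence noted above, the learner's predictions contribute nothing to $\mathbf EZ$, and

$$\mathbf EZ=\frac1{200}\sum_j(\omega_j-\omega_{j+1})\,\mathbf EM_j .$$

If $d_j\ge8$, then $M_j<m_j$ requires $|W|>d_j/8$ at some point. By Kolmogorov's inequality, this has probability at most $16m_j/d_j^2$. So in all cases $\mathbf P(M_j<m_j)\le8\sqrt{m_j}/d_j$, and therefore $\mathbf EM_j\ge m_j-8\sqrt{m_j}/\omega_j$.

Summation by parts gives $\sum_j(\omega_j-\omega_{j+1})m_j\ge X/2$. Also $8\sum_j\sqrt{m_j}\le10\sqrt n$. Thus

$$\mathbf EZ\ge(X/2-10\sqrt n)/200\ge X/500 .$$

Together with $Z\le X/100$, this gives $\mathbf P(Z\ge X/1000)\ge1/9$. So with probability at least $1/9-1/100>1/10$,

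$$S_T(c)\le11\sqrt n-X/1000\le-X/2000 .$$

On this event, if $b_T\le5n$, then $F_{(T)}\le2c-X/(5000n)\le2c-10^{-5}\Omega$ by (10). If $b_T>5n$, then $F_{(T)}<0.4\le2c-0.08$, and the same bound holds because $\Omega\le1$.

The stream is almost surely finite and independent of the learner's randomness. Averaging therefore yields a fixed stream and a level with the stated properties. ∎
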